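# IS UNIFORM MATCHING THE WORST CASE FOR COORDINATION?

Claude

*Autonomous unpublished manuscript*

This paper asks how slow evolution can be in the coordination model of Ellison (1993) when the matching weights are arbitrary and need not be symmetric. Let $q<1/2$ be the share of opponents needed to make the risk dominant strategy a best response, and let $m=\lfloor 1/q\rfloor$. As the population $N$ grows and the mutation rate $\varepsilon$ vanishes, the slowest rule has waiting time $\varepsilon^{-(1/m+o(1))N}$, against $\varepsilon^{-(q+o(1))N}$ for uniform matching. On this scale uniform matching is the worst case exactly when $1/q$ is an integer. When it is, a sharper comparison holds for every $N$ and $\varepsilon$: to reach a fixed target share in $[q,1/2)$, no rule takes more than a constant multiple of the time taken by uniform matching among $N+1$ players. When it is not, there are exponentially slower asymmetric rules in which each player responds to at most $m+1$ others.

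KEYWORDS: Coordination, matching rules, waiting times, coupling, worst case bounds.

## 1. INTRODUCTION

A THEORY OF HOW CONVENTIONS CHANGE should say how long a change can take. In the models of Kandori, Mailath, and Rob (1993) and Young (1993), myopic players who sometimes make mistakes eventually settle on the risk dominant equilibrium of a $2\times2$ coordination game. Ellison (1993) showed that the wait depends on who meets whom. It grows exponentially with the population under uniform matching, and stays bounded when players meet their neighbors on a circle.

Ellison presents these rules as two extremes. I ask whether the slow one really is extreme. Could some other pattern of interaction preserve the risk dominated convention for much longer than uniform matching does? If not, the simplest model would give a bound for every population whose structure we cannot observe.

Later work has mostly sought conditions for fast convergence. Young (1998) and Montanari and Saberi (2010) relate speed to the geometry of the network under logit choice. Kreindler and Young (2014) and Arieli, Babichenko, Peretz, and Young (2020) give bounds that do not depend on the network, but these require enough noise or a large enough payoff advantage. For vanishing uniform mistakes, Ellison (2000) bounds waiting times by quantities that must be computed for each model, and Peski (2010) shows that the risk dominant equilibrium is stochastically stable on every network. I know of no earlier determination of the worst case waiting time.

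The answer depends on the arithmetic of the payoffs. Suppose that coordinating on the risk dominant strategy pays $a>1$, coordinating on the other pays 1, and miscoordinating pays 0. Under uniform matching the waiting time is roughly $\varepsilon^{-N/(a+1)}$. I show that under the slowest rule it is roughly

$$\varepsilon^{-N/(\lfloor a\rfloor+1)}.$$

Raising $a$ from 1.01 to 1.99 thus leaves the worst case exponent at $N/2$, and raising it to 2 lowers the exponent to $N/3$. The upper bound holds for all rules, symmetric or not. The rules that I construct to approach it are asymmetric: a player need not respond to those who respond to him. For symmetric rules the question is settled here when $a$ is an integer and remains open otherwise.

The upper bound comes from running several copies of the population together, so that every player uses the risk dominant strategy in at least one of them. The idea of pairing two such profiles is due to Peski (2010). Partitions into $\lfloor 1/q\rfloor$ groups have also been used to find small self-sustaining sets in undirected graphs without noise.[1] The new step is a coupling that builds up many such covering relations and preserves them under noise, while losing only a constant factor in time. The slow rules store the convention in long chains of imitators, which a small part of the population continually corrects.[2]

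Section 2 sets out the model, and Section 3 explains the forces at work. Section 4 states and proves the results. Two lemmas are proved in the Appendix.

[1] See Zehmakan (2020). Falgas-Ravry, Markström, and Verstraëte (2018, Theorem 8) show that every $N$-vertex graph has a set of about $N/m$ vertices, each of which has at least a fraction $1/m$ of its neighbors in the set.

[2] The use of expanders to maintain information in unreliable components is familiar from computer science. See, for example, Pippenger (1985).

## 2. THE MODEL

### 2.1. *Matching Rules and Behavior*

The set of players is $I=\{1,\dots,N\}$, with $N\ge2$. A *rule* is a matrix of weights $\pi_{ij}\ge0$ with $\pi_{ii}=0$ and $\sum_j\pi_{ij}=1$. Player $i$ receives the $\pi_{ij}$-weighted sum of his payoffs against the other players in a coordination game with strategies $A$ and $B$. The *uniform* rule has $\pi_{ij}=1/(N-1)$ for $j\ne i$.

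I identify a state with the set $X\subseteq I$ of players using $A$, and write $\pi_i(X)=\sum_{j\in X}\pi_{ij}$. The payoffs matter only through a threshold $q$, which is Ellison's $q^*$. The set of players whose best response is $A$ is

$$\phi(X)=\{i:\pi_i(X)\ge q\}.$$

Strategy $A$ is risk dominant, so $0<q<1/2$. Throughout,

$$m=\lfloor 1/q\rfloor\ge2,\qquad\text{so that}\qquad \frac1{m+1}<q\le\frac1m.$$

Let $0<\varepsilon\le1/2$. In each period, each player independently mutates to $A$ with probability $\varepsilon$, mutates to $B$ with probability $\varepsilon$, and otherwise plays his best response. The *shock* in period $t$ is the pair $(U_t,V_t)$ of sets of players who mutate to $A$ and to $B$. Thus

$$X_t=(\phi(X_{t-1})\cup U_t)\setminus V_t.$$

Unless stated otherwise, $X_0=\emptyset$. The process is *monotone*: enlarging $X_0$ or any $U_s$, or shrinking any $V_s$, can only enlarge $X_t$.

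### 2.2. *Measures of Speed*

I use both of Ellison's measures. The first is the waiting time

$$W_\pi(N,\varepsilon,\alpha)=E\min\{t:|X_t|\ge(1-\alpha)N\}.$$

The second is $1/(1-r_\pi)$, where $r_\pi$ is the largest modulus of an eigenvalue of the transition matrix other than 1. I write $W_u$ and $r_u$ for the uniform rule, and $\mu$ for the steady state distribution.

## 3. THE FORCES AT WORK

Consider uniform matching first, and let $k_u=\lceil q(N-1)\rceil$. Then $\phi(X)=\emptyset$ if $|X|<k_u$, and $\phi(X)=I$ if $|X|>k_u$. Until some period has $|U_t|\ge k_u$, fewer than $qN$ players use $A$. Conversely, from any state the whole population plays $A$ two periods later if $k_u+1$ specified players mutate to $A$ in the first period and nobody mutates to $B$ in the second. For $0\le\alpha\le1-q$ it follows that

$$2^{-N}\varepsilon^{-k_u}\ \le\ \frac1{\Pr(\mathrm{Bin}(N,\varepsilon)\ge k_u)}\ \le\ W_u(N,\varepsilon,\alpha)\ \le\ 2^{N+1}\varepsilon^{-k_u-1}.\tag{1}$$

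Under a general rule, the size of $X$ says little about $\phi(X)$. There is, however, one property that all rules share:

$$X^1\cup\dots\cup X^m=I\quad\Longrightarrow\quad\phi(X^1)\cup\dots\cup\phi(X^m)=I.\tag{2}$$

This holds because $\sum_j\pi_i(X^j)\ge1$, so one term is at least $1/m\ge q$. If the population is split into $m$ equal groups, some group can therefore introduce $A$ in such a way that it never disappears in the absence of noise.

That does not yet bound the waiting time. The surviving use of $A$ might be confined to a few players, and a few mutations might erase it long before the next large shock arrives. Theorem 1 deals with this difficulty.

To see why the relevant number is $1/m$ rather than $q$, consider a player with $m+1$ equally weighted neighbors. He chooses $A$ exactly when at least two of them did, for every $q$ in $(1/(m+1),1/m]$. Such players can be combined into a committee that rejects $A$ unless nearly a fraction $1/m$ of the players it watches use $A$. Mutations within a committee can subvert it cheaply, however. In Theorem 2, committees are a small part of the population, and one corrupted decision directly affects only one imitator at a time.

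## 4. WORST CASE RATES OF CONVERGENCE

The first result applies to every rule, population size, and mutation rate. Put

$$k=\lceil N/m\rceil,\qquad p=\Pr(\mathrm{Bin}(N,\varepsilon)\ge k).$$

**THEOREM 1:** *Let $1/2<\alpha<1$. There is a constant $C$, depending only on $m$ and $\alpha$, such that the following hold for all $N$, $\varepsilon$, and $\pi$.*

*(a) $\Pr(i\in X_t)\ge1-\alpha$ for every player $i$ and every $t\ge C/p$.*

*(b) $W_\pi(N,\varepsilon,\alpha)\le C/p$.*

*(c) If $1/q$ is an integer and $\alpha\le1-q$, then*

$$W_\pi(N,\varepsilon,\alpha)\le 2C\,W_u(N+1,\varepsilon,\alpha).$$

*Unless $m$ divides $N-1$, the same is true with $N$ in place of $N+1$.*

PROOF: Let $\delta=(\alpha-1/2)/2$, and choose $R\ge m-1$ with $(m-2)/R\le\delta$. I construct copies $X^0,X^1,\dots,X^R$ of the process on one probability space.

List the $(m-1)$-element subsets of $\{1,\dots,R\}$ as $J_1,\dots,J_K$. Say that such a set $J$ *covers* at time $t$ if

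$$X^0_t\cup\bigcup_{j\in J}X^j_t=I.$$

If $J$ covers, then by (2) every player has best response $A$ in at least one of the copies in $\{0\}\cup J$. The aim is to make all $K$ sets cover permanently.

*Step 1: Decomposing the shock.* Let $\nu$ be the law of $(U,V)$, and call $(V,U)$ the mirror image of $(U,V)$. Let $\rho$ be the probability of the event

$$\mathcal E=\{|U|\ge k,\ |V|\le|U|\}.$$

The mirror image of the event $\{|U|\ge k,\ |V|>|U|\}$ is contained in $\mathcal E$, so $p/2\le\rho<1$. Let $\nu^+$ be $\nu$ conditioned on $\mathcal E$, and let $\nu^-$ be the mirror image of $\nu^+$. Since $\nu\ge\rho\nu^+$ and $\nu\ge\rho\nu^-$ pointwise, we can write

$$\nu=\tfrac\rho2\nu^++\tfrac\rho2\nu^-+(1-\rho)\nu^0,\tag{3}$$

where $\nu^0$ is a probability distribution invariant under mirroring.

*Step 2: Preserving covers.* Suppose that copy 0 receives the shock $(U,V)$ and every other copy receives $(V,U)$. A player in $U$ then uses $A$ in copy 0. A player in $V$ uses $A$ in all the other copies. Everyone else best responds in all copies. Hence every set that covered before the period still covers after it.

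*Step 3: Adding a cover.* Fix $J$. I give each copy a shock with law $\nu^+$, in such a way that $J$ covers afterwards and no existing cover is lost.

Draw $(u,v)$ from the law of $(|U|,|V|)$ under $\nu^+$. Then $mu\ge N$, $v\le u$, and $u+v\le N$. Choose disjoint sets $U^0,V^0$ of sizes $u,v$, and a set $V^*\subseteq U^0$ of size $v$. The set $I\setminus V^*$ has at least $u$ members. It contains $I\setminus U^0$, which has at most $(m-1)u$ members and includes $V^0$. We can therefore choose $u$-element sets $U^1,\dots,U^R\subseteq I\setminus V^*$ with

$$\bigcup_{j\in J}U^j\supseteq I\setminus U^0,\qquad U^j\supseteq V^0\quad\text{for }j\in\{1,\dots,R\}\setminus J.$$

Apply one uniformly random permutation of $I$ to all these sets, keeping their names. Give $(U^0,V^0)$ to copy 0 and $(U^j,V^*)$ to copy $j\ge1$. Because $\nu^+$ is invariant under permutations, each shock has law $\nu^+$.

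By construction $J$ now covers. Suppose that $J'\ne J$ covered before the period. A player in $U^0$ uses $A$ in copy 0. A player in $V^0$ uses $A$ in each copy in $J'\setminus J$, which is nonempty. Any other player mutates to $B$ in no copy, so he uses $A$ wherever it is his best response. Thus $J'$ still covers.

*Step 4: The coupling.* Keep a counter $\kappa$, initially 0, with the property that $J_1,\dots,J_\kappa$ cover. While $\kappa<K$, proceed in each period as follows.

- With probability $1-\rho$, use Step 2 with $(U,V)$ drawn from $\nu^0$.
- With probability $\rho/2$, use Step 3 with $J=J_{\kappa+1}$, and raise $\kappa$ by one.
- With probability $\rho/2$, give all copies a common shock drawn from $\nu^-$, and reset $\kappa$ to 0.

Once $\kappa=K$, use Step 2 forever, with $(U,V)$ drawn from $\nu$. By (3), each copy's shock has law $\nu$ conditional on the entire past. Each copy is therefore distributed as the original process.

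Let $\tau$ be the time at which $\kappa$ reaches $K$. A fair coin takes fewer than $2^{K+1}$ tosses on average to show $K$ consecutive heads. Hence $E\tau\le2^{K+1}/\rho\le2^{K+2}/p$.

*Step 5: The bounds.* For $t\ge\tau$, a player who uses $B$ in copy 0 does so in at most $m-2$ other copies. Consequently, for every $i$,

$$\mathbf 1\{i\in X^0_t\}+\frac1R\sum_{j=1}^R\mathbf 1\{i\in X^j_t\}\ge1-\delta.$$

Taking expectations and using Markov's inequality gives

$$2\Pr(i\in X_t)\ge1-\delta-\frac{2^{K+2}}{pt}.$$

For $t\ge t_0=\lceil2^{K+2}/(\delta p)\rceil$ we obtain $\Pr(i\in X_t)\ge1/2-\delta=1-\alpha+\delta$. This proves (a).

Averaging over players shows that $\Pr(|X_{t_0}|\ge(1-\alpha)N)\ge\delta$. By monotonicity this holds from every initial state. Thus $W_\pi\le t_0/\delta$, which proves (b) for a suitable $C$.

For (c), uniform matching among $N+1$ players has threshold $\lceil qN\rceil=k$. Moreover,

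$$\Pr(\mathrm{Bin}(N+1,\varepsilon)\ge k)=p+\frac{(1-\varepsilon)k}{N-k+1}\Pr(\mathrm{Bin}(N,\varepsilon)=k)\le2p.$$

So (1) gives $W_u(N+1,\varepsilon,\alpha)\ge1/(2p)$. If $m$ does not divide $N-1$, then $k_u=k$, and (1) gives $W_u(N,\varepsilon,\alpha)\ge1/p$. *Q.E.D.*

REMARKS: 1. Parts (a) and (b) fail for $\alpha<1/2$. If players are matched in fixed pairs, each uses $A$ with probability at most $1/2$ at all dates, and different pairs are independent. Reaching a larger share then takes time exponential in $N$, even when $\varepsilon$ is so large that $p$ is bounded away from zero. Theorem 3 covers these targets, at the cost of a factor $3^N$.

2. The proofs of (a) and (b) use only monotonicity and (2). They apply unchanged to players with different thresholds, provided that none exceeds $1/m$.

The next result shows that $N/m$ is the right exponent even when $q<1/m$.

**THEOREM 2:** *For every $\delta\in(0,1/m)$ there are $N_0$ and $\varepsilon_0>0$ such that the following hold for every $N\ge N_0$.*

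*(a) There is a rule $\pi$, in which each player puts positive weight on at most $m+1$ others, such that*

$$W_\pi(N,\varepsilon,\alpha)\ge\varepsilon^{-(1/m-\delta)N}\qquad\text{for all }\varepsilon\le\varepsilon_0\text{ and }0\le\alpha\le1-1/m.\tag{4}$$

*(b) If $1/q$ is not an integer, there is also a rule, without the bound on the number of neighbors, that satisfies (4) and has $\mu(\{I\})\to1$ as $\varepsilon\to0$.*

Part (b) shows that the delay can occur even when the risk dominant equilibrium is the unique long run outcome.

The construction has three ingredients. The first is the committee of Section 3. A *gate* has $m+1$ inputs, with repetitions allowed, and outputs $A$ exactly when at least two of them are $A$. This is the best response of a player who gives each input weight $1/(m+1)$. A gate whose inputs all coincide copies that input. A *circuit* consists of gates arranged in layers $1,\dots,D$. Each gate reads the preceding layer, and layer 0 consists of the inputs to the circuit.

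**LEMMA 1:** *For each $\theta\in(0,1/m)$ there is a constant $c$ with the following property. For every power of two $M'\ge2$, some circuit with $M'$ inputs, one output, and at most $cM'$ gates outputs $B$ whenever at most $\theta M'$ of its inputs are $A$.*

The second ingredient lets a committee sample a long history at a small number of dates.

**LEMMA 2:** *Let $\lambda\in(0,1)$. For all sufficiently large $M$, with $L=M^2$, there are $\ell_1,\dots,\ell_M\in\{1,\dots,L\}$ such that*

$$\Big|\frac1M\sum_{j=1}^Me^{\mathrm i\ell_jx}-\frac1L\sum_{\ell=1}^Le^{\mathrm i\ell x}\Big|\le\lambda\qquad\text{for all real }x.$$

The third is the expander theorem of Gabber and Galil (1981), in the form given by Hoory, Linial, and Wigderson (2006, Theorem 8.2). For every perfect square $n$ there are eight permutations of $\{1,\dots,n\}$ whose permutation matrices have an average within operator norm $5\sqrt2/8$ of the matrix $G_0$ with all entries $1/n$. Taking powers gives the following. For each $\lambda>0$ there is a power of two $d$, independent of $n$, and there are permutations $\sigma_1,\dots,\sigma_d$ whose average matrix $G$ satisfies

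$$\|G-G_0\|\le\lambda.\tag{5}$$

PROOF OF THEOREM 2: Put $\gamma=\delta/5$, $\theta=1/m-\gamma$, and $\lambda=\gamma^{3/2}/2$. Take $d$ from (5) and $c$ from Lemma 1. Choose a power of two $M$ so large that Lemma 2 applies and $cdM\le\gamma L/4$, where $L=M^2$. Fix a circuit from Lemma 1 with $dM$ inputs. Write $S$ for its number of gates and $D$ for its depth, so that $S\le\gamma L/4$. None of these choices depends on $N$ or $\varepsilon$.

*Step 1: The rule.* Let $n$ be the largest square with $n(L+S)\le N$. For each $v\in\{1,\dots,n\}$, form a *chain* of players $(v,1),\dots,(v,L)$ and a committee of $S$ players who act as the gates of the circuit. They are connected as follows.

- The inputs of committee $v$ are the chain players $(\sigma_e(v),\ell_j)$, for $e\le d$ and $j\le M$.
- Player $(v,1)$ puts all his weight on the output player of committee $v$.
- Player $(v,\ell+1)$ puts all his weight on $(v,\ell)$.

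The $O(\sqrt N)$ remaining players put all their weight on $(1,1)$. For large $N$,

$$nL\ge(1-\gamma/2)N.\tag{6}$$

*Step 2: Messages.* Set $X_t=\emptyset$, with no mutations, for $t\le0$. For each integer $s$, *message* $(v,s)$ consists of the following player-period pairs: layer $h$ of committee $v$ in period $s-D+h$, for $1\le h\le D$, and player $(v,\ell)$ in period $s+\ell$, for $1\le\ell\le L$. Distinct messages are disjoint.

Call a message *faulty* if a mutation to $A$ occurs at one of its pairs. Messages are faulty independently, each with probability at most $2L\varepsilon$. Let $z(v,s)=1$ if $A$ is played at one of the message's $L$ chain pairs, and let $z(v,s)=0$ otherwise. Define operators on functions of $(v,s)$ by

$$(Qz)(v,s)=\frac1{dM}\sum_{e,j}z(\sigma_e(v),s-D-\ell_j),\qquad (Q_0z)(v,s)=\frac1{nL}\sum_{w=1}^n\sum_{\ell=1}^Lz(w,s-D-\ell).$$

Suppose that $z(v,s)=1$ and the message is not faulty. Then the output player of committee $v$ used $A$ in period $s$. Mutations to $B$ can only lower the output of a circuit, so more than $\theta dM$ of its inputs were $A$ in period $s-D$. In that period, input $(\sigma_e(v),\ell_j)$ belongs to message $(\sigma_e(v),s-D-\ell_j)$. Therefore

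$$z(v,s)=1\text{ and }(v,s)\text{ not faulty}\quad\Longrightarrow\quad(Qz)(v,s)>\theta.\tag{7}$$

On $\ell^2(\{1,\dots,n\}\times\mathbb Z)$ we have $Q=G\otimes H$ and $Q_0=G_0\otimes H_0$, where $H$ and $H_0$ are averages of time shifts. All four factors have norm at most one. Lemma 2 and Parseval's identity give $\|H-H_0\|\le\lambda$. Together with (5), this yields

$$\|Q-Q_0\|\le2\lambda.\tag{8}$$

*Step 3: Faults do not accumulate.* Let *window* $s$ consist of the $nL$ messages $(v,s')$ with $s-L<s'\le s$. Let $F_s$ count those that are faulty, and let $Z_s$ count those with $z=1$. I claim that if $F_{s'}\le(\theta-2\gamma)nL$ for all $s'\le s$, then

$$Z_{s'}\le(\theta-\gamma)nL\qquad\text{for all }s'\le s.\tag{9}$$

For $s\le-L$ both counts vanish. Suppose that (9) holds through $s-1$, and take a message $(v,s')$ in window $s$. Then

$$(Q_0z)(v,s')=Z_{s'-D-1}/(nL)\le\theta-\gamma.$$

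If this message has $z=1$ and is not faulty, (7) gives $((Q-Q_0)z)(v,s')>\gamma$.

The values of $(Q-Q_0)z$ in window $s$ depend only on the restriction $\tilde z$ of $z$ to windows $s-D-1$ and $s-D-1-L$. By the inductive hypothesis, $\|\tilde z\|^2\le2\theta nL\le nL$. By (8), the number of messages in window $s$ that have $z=1$ and are not faulty is at most

$$\gamma^{-2}\|(Q-Q_0)\tilde z\|^2\le4\lambda^2\gamma^{-2}nL=\gamma nL.$$

Adding the faulty messages proves (9).

*Step 4: The waiting time.* In period $t$, the chain players belong to distinct messages in window $t-1$. If (9) holds through $t-1$, then (6) gives, for large $N$,

$$|X_t|\le Z_{t-1}+N-nL\le(\theta-\gamma/2)N<\theta(N-1)<(1-\alpha)N.\tag{10}$$

So the target can be reached by period $t$ only if $F_s>(\theta-2\gamma)nL$ for some $s$ with $-L<s<t$.

Choose $\varepsilon_0$ with $8L\varepsilon_0^\gamma\le1$. Let $\varepsilon\le\varepsilon_0$ and put $w=\varepsilon^{-(1/m-\delta)N}$. By (6), $(\theta-2\gamma)nL\ge(1/m-4\gamma)N$. A union bound over sets of messages gives

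$$\Pr\big(F_s>(\theta-2\gamma)nL\big)\le2^N(2L\varepsilon)^{(1/m-4\gamma)N}\le\frac{(4L\varepsilon^\gamma)^N}{w}\le\frac{2^{-N}}w.$$

The probability of reaching the target by period $\lceil2w\rceil$ is therefore at most $(L+3)2^{-N}$. This is at most $1/2$ for large $N$, so $W_\pi\ge w$. Part (a) follows.

*Step 5: Part (b).* Reducing $\delta$ only strengthens (4), so we may assume that $\theta>q$. Change the weights of each chain player as follows. He keeps weight $1-q/\theta$ on the player he copied, and spreads weight $q/\theta$ evenly over all $N-1$ other players.

If $|X|<\theta(N-1)$, his best response can be $A$ only if the player he copied is in $X$. With the same shocks, the new process is thus contained in the old one for as long as (10) holds. So (4) remains valid.

Let $\mathcal H=\{X:|X|\ge\theta N+1\}$. From any state, the next state lies in $\mathcal H$ with probability at least $\varepsilon^{\theta N+2}$. In $\mathcal H$, every chain player has best response $A$. Leaving $\mathcal H$ therefore requires more than $nL-\theta N-1$ simultaneous mutations, and this number is at least $N/2$ for large $N$. Equating the steady state flows into and out of $\mathcal H$ gives

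$$(1-\mu(\mathcal H))\,\varepsilon^{\theta N+2}\le2^N\varepsilon^{N/2}.$$

Since $\theta\le1/2-\gamma$, we have $\mu(\mathcal H)\to1$ as $\varepsilon\to0$ whenever $N>2/\gamma$. From $\mathcal H$, any $D+2$ consecutive periods without mutations lead to $I$. Hence $\mu(\{I\})\to1$. *Q.E.D.*

REMARK: For $\alpha>0$, only rules that give some individuals appreciable weight can have a substantially larger exponent than uniform matching. Let $0<\gamma<1/2$ and suppose that all $\pi_{ij}\le\alpha\gamma^2$. Put each player in a set $Y$ independently with probability $q+\gamma$. Chebyshev's inequality gives $\Pr(i\notin\phi(Y))\le\alpha/4$ and, because $N\ge1/(\alpha\gamma^2)$, also $\Pr(|Y|>(q+2\gamma)N)\le1/4$. Some $Y$ therefore has $|Y|\le(q+2\gamma)N$ and $|\phi(Y)|\ge(1-\alpha)N$. As in (1), $W_\pi\le2^{N+1}\varepsilon^{-(q+2\gamma)N}$. Concentrated weights, which make Ellison's circle fast, are thus also what allows a rule to be slower than uniform matching.

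The two theorems together identify the worst case for both measures of speed, including the time until the whole population plays $A$.

**THEOREM 3:** *Fix $q\in(0,1/2)$ and $0\le\alpha\le1-1/m$. As $N\to\infty$ and $\varepsilon\to0$, at any relative rates,*

$$\sup_\pi\frac{\log W_\pi(N,\varepsilon,\alpha)}{N\log(1/\varepsilon)}\to\frac1{\lfloor1/q\rfloor},\qquad\frac{\log W_u(N,\varepsilon,\alpha)}{N\log(1/\varepsilon)}\to q.$$

*The same limits hold with $1/(1-r_\pi)$ and $1/(1-r_u)$ in place of the waiting times. If $1/q$ is an integer, they also hold with the supremum restricted to symmetric rules.*

PROOF: Write $T_\pi=W_\pi(N,\varepsilon,0)$, and let $C$ be the constant of Theorem 1 for $\alpha=2/3$. The events $\{i\in X_t\}$ are increasing in the independent individual mutation variables, ordered from mutation to $B$, through no mutation, to mutation to $A$. Increasing events of independent variables are positively correlated (Harris (1960)). Theorem 1(a) therefore gives

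$$\Pr(X_t=I)\ge3^{-N}\qquad\text{for }t\ge C/p.\tag{11}$$

By monotonicity, (11) holds from every initial state. Since $p\ge\varepsilon^k$,

$$W_\pi(N,\varepsilon,\alpha)\le T_\pi\le(C+1)\,3^N\varepsilon^{-\lceil N/m\rceil}.$$

With Theorem 2 this gives the first limit. The second follows from (1).

For the eigenvalues it suffices to show that every rule satisfies

$$6^{-N}T_\pi\le\frac1{1-r_\pi}\le T_\pi.\tag{12}$$

Run the process from all initial states with common shocks. Let $\tau_I$ be the first time at which the path from $\emptyset$ reaches $I$. By monotonicity all paths agree from then on. Let $f$ be a right eigenvector with eigenvalue $\zeta\ne1$, and take states $X,Y$ that maximize $|f(X)-f(Y)|$. This maximum is positive. Comparing the expectations of $f$ at time $t$ from $X$ and from $Y$ gives $|\zeta|^t\le\Pr(\tau_I>t)$. Summing over $t\ge0$ proves the right inequality.

For the left inequality I use the trace formula for Kemeny's constant (Kemeny and Snell (1960, Section 4.4)). Consider an irreducible finite chain with nonunit eigenvalues $\zeta_j$, counted with multiplicity, and let $\tau_Y=\min\{t\ge0:X_t=Y\}$. From any initial state,

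$$\sum_Y\mu(\{Y\})\,E\tau_Y=\sum_j\frac1{1-\zeta_j}.$$

Starting from $\emptyset$, this implies $\mu(\{I\})T_\pi\le2^N/(1-r_\pi)$. Letting $t\to\infty$ in (11) gives $\mu(\{I\})\ge3^{-N}$, and (12) follows.

The last assertion of the theorem holds because the uniform rule is symmetric. *Q.E.D.*

Table I lists the two limits for the payoffs used in the Introduction, for which $q=1/(a+1)$. The values $a=2$ and $a=5$, which Ellison uses in his calculations for uniform matching, are both cases in which that rule is the slowest on this scale. The value $17/7$, which he uses in his simulations of heterogeneity, is not.

**TABLE I**

LIMITING EXPONENTS PER PLAYER

| $a$ | 1.5 | 1.9 | 2 | 17/7 | 2.9 | 5 |
|---|---|---|---|---|---|---|
| Uniform matching | 0.400 | 0.345 | 0.333 | 0.292 | 0.256 | 0.167 |
| Slowest rule | 0.500 | 0.500 | 0.333 | 0.333 | 0.333 | 0.167 |

## 5. CONCLUSION

In a large population with rare mistakes, no pattern of interaction protects the risk dominated convention for much longer than it takes a fraction $1/\lfloor1/q\rfloor$ of the players to mutate at once. Some patterns protect it for about that long. Uniform matching is therefore a conservative benchmark when $1/q$ is an integer, and otherwise it can understate the role of history by an exponential factor.

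The case left open is that of symmetric rules when $1/q$ is not an integer. Theorem 3 places their worst case exponent between $q$ and $1/\lfloor1/q\rfloor$. I expect that it equals $q$, since the construction in Theorem 2 depends on influence flowing in one direction, but I have no proof. A related question about graphs without noise is posed by Falgas-Ravry, Markström, and Verstraëte (2018, Problem 4).

## APPENDIX

PROOF OF LEMMA 1: Fix a finite set of inputs. Let $\mathcal F$ be a family of subsets of it, no $m$ or fewer of which together contain every input. I first show that some circuit outputs $B$ whenever the set of inputs equal to $A$ belongs to $\mathcal F$. The argument is the near-unanimity induction of Baker and Pixley (1975).

If $|\mathcal F|\le m$, some input lies in no member of $\mathcal F$, and the circuit copies that input. Otherwise take distinct $Y_0,\dots,Y_m\in\mathcal F$. By induction there is a circuit for each family $\mathcal F\setminus\{Y_j\}$. Bring these $m+1$ circuits to a common depth with copying gates, and feed their outputs into one more gate. On any member of $\mathcal F$, at most one of them outputs $A$, so the last gate outputs $B$.

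Now choose $M_0$ so large that $\eta=\exp(-2(1/m-\theta)^2M_0)$ satisfies $8\eta^\theta<1$. Apply the preceding argument to $M_0$ inputs and the family of all sets of size less than $M_0/m$. Call the resulting circuit $\Gamma$, and let $c$ be its number of gates.

For an integer $s\ge1$, attach $s$ copies of $\Gamma$ to $2s$ inputs, choosing every connection independently and uniformly. Fix an assignment in which at most a fraction $\theta$ of the inputs are $A$. The copies output $A$ independently, and by Hoeffding's inequality each does so with probability at most $\eta$. More than $\theta s$ of them output $A$ with probability at most $2^s\eta^{\theta s}$. There are at most $4^s$ assignments, and $(8\eta^\theta)^s<1$. So some choice of connections maps every assignment with at most a fraction $\theta$ of $A$'s to another such assignment.

Stack these stages for $s=M'/2,M'/4,\dots,1$. This uses fewer than $M'$ copies of $\Gamma$. If at most $\theta M'$ inputs are $A$, the single final output is $B$, because $\theta<1$. *Q.E.D.*

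PROOF OF LEMMA 2: Choose the $\ell_j$ independently and uniformly. For fixed $x$, apply Hoeffding's inequality to the real and imaginary parts. The difference exceeds $\lambda/2$ in modulus with probability at most $4e^{-M\lambda^2/32}$. Take $\lceil8\pi L/\lambda\rceil$ equally spaced values of $x$ in one period. Since $L=M^2$, a union bound shows that for large $M$ some choice of the $\ell_j$ keeps the difference within $\lambda/2$ at all these values. The difference is $2L$-Lipschitz in $x$, so it is within $\lambda$ everywhere. *Q.E.D.*
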